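# A Finite-Sample Sign Test for Density Continuity via Total Time on Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign test of Bugni and Canay (2021) checks whether a density is continuous at a regression discontinuity cut-off by counting the treated units among the first $q$ $g$-order statistics, with $g(z)=|z|$. We ask whether another choice of $g$ makes the binomial critical value valid in finite samples without symmetry. We show that it suffices to add one artificial observation at the cut-off and measure distance by total time on test. The resulting test has level $\alpha$ for every sample size, every $q$, and every distribution with an increasing hazard rate and a decreasing reversed hazard rate. This class contains all log-concave densities, and no smoothness constant is involved. The class is the largest one on which the test is valid at all cut-offs. Without any shape restriction, the test is asymptotically equivalent to the original one in both of its asymptotic frameworks. With larger $q$, weighted versions attain the one-sided local power envelope. The main tool is a coupling that extends the Sukhatme–Rényi representation to spacings counted backward from a fixed point.

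KEYWORDS: Regression discontinuity design, $g$-order statistics, sign tests, monotone hazard rate, spacings.

JEL classification codes: C12, C14.

## 1 Introduction

A jump in the density of the running variable at the cut-off is widely read as evidence against a regression discontinuity design (Lee, 2008; McCrary, 2008). Bugni and Canay (2021), henceforth BC, test for such a jump by comparing the number of treated units among the $q$ observations nearest the cut-off with a ${\rm Bi}(q,\frac12)$ distribution. This comparison is exact when the distribution is symmetric about the cut-off.

Otherwise the comparison is an approximation, and it can be poor even for normal data. With $Z\sim N(-2,1)$, $q=75$ and nominal level 10%, BC report null rejection rates of 99.8% at $n=1{,}000$ and 26.0% at $n=5{,}000$. Their rule of thumb repairs this design by reducing $q$. It cannot offer a general guarantee, because the relevant Lipschitz constant cannot be learned from the data (Low, 1997; Armstrong and Kolesár, 2018).

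BC define $g$-order statistics for a general $g$ but use only $g(z)=|z|$. This paper asks whether one can keep $q$ and the critical value and change $g$ instead. We find an ordering with four properties. First, the sign test becomes valid in finite samples for all bi-log-concave distributions. These include every log-concave density and many multimodal ones. Second, the guarantee holds jointly over $q$ and extends to discontinuous densities, so it also delivers searches over $q$ and confidence intervals for the jump. Third, the new test rejects only when the original does, and the two are asymptotically equivalent in both frameworks of BC. Fourth, there is no need to under-smooth. Jumps of order $n^{-1/3}$ are detectable, and suitably weighted signs have the highest possible one-sided local power.

The idea is that a jump in the density is also a jump in the hazard rate. If distance is measured by accumulated exposure, observations arrive at a speed equal to the hazard rate. When that rate is increasing, treated units should therefore arrive at least as fast as untreated ones as we move away from the cut-off.

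Above the cut-off, this intuition is justified by the independence of normalized exponential spacings (Sukhatme, 1937; Rényi, 1953). Below the cut-off, the spacings are read backward from a random index, and they are neither independent nor exponential. Our main technical contribution, Lemma B.2, shows that they jointly dominate independent exponentials once one unit is added to the number at risk. No smaller addition works. To our knowledge this inequality is new.

Two lines of work are closely related. The first concerns density tests at a cut-off. The tests of McCrary (2008), Otsu et al. (2013) and Cattaneo et al. (2020) are justified asymptotically. So is the recent test of Firmin (2026), who approximates the spacings on each side of the cut-off by exponentials. Finite-sample results have relied on symmetry (BC; Bertanha and Chung, 2023), on local random assignment (Cattaneo et al., 2017), or on a discrete running variable with a user-chosen curvature bound (Frandsen, 2017).

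The second line comes from reliability theory, from which we borrow total time on test (Epstein and Sobel, 1953) and the least favorable role of the exponential law (Proschan and Pyke, 1967; Bickel and Doksum, 1969). Gijbels and Heckman (2004) and Dümbgen and Walther (2008) obtain local tests of hazard monotonicity from normalized spacings. They scan blocks of order statistics, so their critical values pay for a search over locations. Our windows are anchored at a known point and need no such adjustment. The bi-log-concave class is due to Dümbgen et al. (2017).

Section 2 fixes notation and Section 3 defines the test. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. Proofs are in the appendices.

## 2 Setup and notation

Let $Z_1,\dots,Z_n$ be i.i.d. with distribution function $F$. The cut-off is normalized to zero, and unit $i$ is treated if $Z_i\ge0$. We maintain the following condition throughout.

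**Assumption 2.1.** $F$ has a density $f$, whose one-sided limits $f^+$ and $f^-$ at zero exist and lie in $(0,\infty)$.

With $\pi=f^+/(f^++f^-)$, the hypothesis of continuity is
$$H_0:\ \pi=\tfrac12 .$$
Write $p=1-F(0)$, and let $m$ be the number of treated units. Let $S_q$ be the number of treated units among the $q$ observations with smallest $|Z_i|$, and let $\Psi_q$ be the ${\rm Bi}(q,\frac12)$ distribution function. The $p$-value of BC is $2\min\{\Psi_q(S_q),\Psi_q(q-S_q)\}$.

On $J=\{z:0<F(z)<1\}$, define the hazard rate $h=f/(1-F)$ and the reversed hazard rate $h^*=f/F$. A distribution is *bi-log-concave* if $\log F$ and $\log(1-F)$ are concave. By Theorem 1 of Dümbgen et al. (2017), this holds if and only if $F$ is continuous, and is differentiable on $J$ with $h$ nondecreasing and $h^*$ nonincreasing. In that case $f$ is positive and continuous on $J$.

Let $\mathcal B$ denote the bi-log-concave distributions with $0\in J$. All of them satisfy $H_0$. The class contains every log-concave density with the cut-off in the interior of its support (Bagnoli and Bergstrom, 2005).

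## 3 A sign test ordered by total time on test

Add an artificial observation $Z_0=0$ and define
$$g(z)=\left|\int_0^z \#\{0\le i\le n: Z_i\ge s\}\,ds\right|. \tag{1}$$
Sort $Z_1,\dots,Z_n$ by $g$, breaking ties in favor of treated units. Set $\overline A_j=0$ if the $j$th observation is untreated and some treated observation comes after it. Set $\overline A_j=1$ otherwise. Thus $\overline A_j$ is the treatment indicator until the treated units run out. Let $\overline S_q=\sum_{j\le q}\overline A_j$.

For a given $q\le n$, the test takes three steps.

**Step 1.** Compute $\overline S_q$.

**Step 2.** Compute the same statistic from $-Z_1,\dots,-Z_n$ and subtract it from $q$. Call the result $\underline S_q$.

**Step 3.** Reject $H_0$ if $\hat p_q\le\alpha$, where
$$\hat p_q=2\min\{\Psi_q(\overline S_q),\ \Psi_q(q-\underline S_q)\}.$$

It is useful to express the ordering through spacings. Let $D_l^+$ and $D_l^-$ be the distances from zero to the $l$th nearest treated and untreated observation, with $D_0^\pm=0$. Define
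$$X_l^+=(m-l+1)(D_l^+-D_{l-1}^+),\qquad X_l^-=(m+l)(D_l^--D_{l-1}^-),$$
with $X_l^+=0$ for $l>m$ and $X_l^-=\infty$ for $l>n-m$. The values of $g$ at the observations are the partial sums $T_l^\pm=\sum_{i\le l}X_i^\pm$. Consequently,
$$\overline S_q\ge s\iff T_s^+\le T^-_{q-s+1},\qquad 1\le s\le q. \tag{2}$$

**Remark 3.1.** We have $T_l^+\le mD_l^+$ and $T_l^-\ge(m+1)D_l^-$. Hence (2) and its mirror image give
$$\underline S_q\le S_q\le\overline S_q . \tag{3}$$
So $\hat p_q$ is never below the $p$-value of BC. Every upper bound on the null rejection probability of their test also applies to ours, whatever the shape of $F$.

## 4 Formal results

The finite-sample results use the following condition.

**Assumption 4.1.** For $z\in J$:

(i) $h(z)\le h(0-)$ if $z<0$, and $h(z)\ge h(0+)$ if $z>0$;

(ii) $h^*(z)\ge h^*(0-)$ if $z<0$, and $h^*(z)\le h^*(0+)$ if $z>0$.

Every $F\in\mathcal B$ satisfies this assumption. It compares each side only with its own limit at zero, so it also permits jumps.

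### 4.1 Results for finite samples

**Theorem 4.1.** *Let Assumption 4.1(i) hold. For every $n$, the sample can be constructed jointly with i.i.d. Bernoulli$(\pi)$ variables $\beta_1,\beta_2,\dots$ so that, almost surely,*
$$\overline S_q\ \ge\ \beta_1+\dots+\beta_q\qquad\text{for all }q\le n .$$
*Under Assumption 4.1(ii), the same holds for $\underline S_q$ with the inequality reversed.*

BC show that $S_q$ converges in distribution to ${\rm Bi}(q,\pi)$ for fixed $q$. Theorem 4.1 places that law between two observable counts at every $n$ and $q$. Our main result on inference follows.

**Theorem 4.2.** *Let Assumption 4.1 hold. For all $1\le q\le n$ and $\alpha\in(0,1)$:*

*(a) Under $H_0$, $P\{\hat p_q\le\alpha\}\le\alpha$.*

*(b) Take the lower Clopper–Pearson limit computed from $\underline S_q$ and the upper limit computed from $\overline S_q$, each with error probability $\alpha/2$. The interval between them covers $\pi$ with probability at least $1-\alpha$.*

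*(c) Under $H_0$, any coordinatewise nondecreasing function of $(\overline S_1,\dots,\overline S_n)$ is stochastically at least as large as the same function of the partial sums of $n$ fair coin flips.*

**Remark 4.1.** Parts (a) and (b) treat $q$ as nonrandom. Part (c) allows a search over $q$, since $\min_q\Psi_q(\overline S_q)$ may be calibrated by flipping coins. It also covers $\sum_jc_j\overline A_j$ for any weights $c_1\ge c_2\ge\dots\ge0$.

**Remark 4.2.** The test may be applied after a known smooth transformation with positive derivative, which leaves $\pi$ unchanged. Taking logarithms covers lognormal and Pareto running variables. If the density is log-concave only on a known interval around the cut-off, one may discard the observations outside it and apply the theorem conditionally on the number retained.

**Remark 4.3.** Under $H_0$ and Assumption 4.1(i), inequality (A.1) below shows that $(1+T_q^+/T_q^-)^{-1}$ is stochastically at least ${\rm Beta}(q,q)$. Together with its mirror image, this gives a finite-sample version of the test of Firmin (2026).

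The next result shows that the binomial bound, the class $\mathcal B$ and the artificial observation are each sharp.

**Theorem 4.3.** *In (a) and (b), let $Z+t$ be standard exponential for a fixed $t>0$, so that $p=e^{-t}$.*

*(a) $P\{\overline S_q\le b\}=\Psi_q(b)+O(n^{-1/2})$, uniformly in $b$ and in $q\le n\min(p,1-p)/2$.*

*(b) If $Z_0$ is counted in (1) with weight $c\in[0,1)$, then*
$$P\{\overline S_1=0\}=\frac12+\frac{1-c}{4np}+O(n^{-2}),$$
*so Theorem 4.1 fails.*

*(c) Let $f$ be positive and continuous on an open interval and zero elsewhere, and fix $\alpha\in(0,1)$. The test has level $\alpha$ for all $n$, all $q$ and all cut-offs in that interval if and only if $F$ is bi-log-concave.*

### 4.2 Results without shape restrictions

**Theorem 4.4.** *Under Assumption 2.1 alone, if $q/n\to0$, then $\overline S_q-\underline S_q=O_P(q^2/n)$.*

If $q$ is fixed, or more generally $q=o(\sqrt n)$, the new and original $p$-values are therefore equal with probability tending to one. If $q\to\infty$ and $q^{3/2}/n\to0$, the three counts in (3) differ by $o_P(\sqrt q)$. This is the rate condition in Theorem 4.3 of BC. Under the assumptions of that theorem, our test thus also has limiting null rejection probability $\alpha$ and is consistent.

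### 4.3 Results for local alternatives

We now allow windows in which bias and noise are of the same order. We consider downward jumps; upward jumps follow by reflection.

**Assumption 4.2.** The sample of size $n$ is drawn from $F_n$, and $p_n=1-F_n(0)$ converges to a limit in $(0,1)$. On each side of zero in $J_n$, the density $f_n$ is positive and continuous, $h_n$ is nondecreasing, and $h_n^*$ is nonincreasing. There is a sequence $N=N_n\to\infty$ with $N/n\to0$ such that, for $\eta_n=N/(nf_n^+)$,
$$\sqrt N\,\log\frac{h_n(v\eta_n)}{h_n(0+)}\ \to\ \Delta\, I\{v<0\}+\omega(v) \tag{4}$$
uniformly on bounded sets of $v\ne0$. Here $\Delta>0$, and $\omega$ is odd, continuous, strictly increasing and unbounded.

The relative size of the jump is about $\Delta/\sqrt N$. A hazard rate with positive slope corresponds to $N=n^{2/3}$ and a linear $\omega$. Flatter hazard rates correspond to larger $N$. Let $\Phi$ be the standard normal distribution function, let $z_\alpha=\Phi^{-1}(1-\alpha)$, and put
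$$d(s)=\frac\Delta2-\omega\!\left(\frac s2\right),\qquad d_+=\max(d,0),\qquad \sigma^2=\int_0^\infty d_+(s)^2\,ds .$$

**Theorem 4.5.** *Let Assumption 4.2 hold.*

*(a) For a standard Brownian motion $W$, weakly in the uniform norm on bounded intervals,*
$$V_n(s)\equiv\frac{\lfloor sN\rfloor-2\overline S_{\lfloor sN\rfloor}}{\sqrt N}\ \Rightarrow\ W(s)+\int_0^sd(x)\,dx .$$

*(b) Any tests $\phi_n$ with $\limsup_n\sup_{F\in\mathcal B}E_F\phi_n\le\alpha$ satisfy $\limsup_nE_{F_n}\phi_n\le\Phi(\sigma-z_\alpha)$.*

*(c) Consider the test that rejects for small values of $\sum_jd_+(j/N)\overline A_j$, using the level-$\alpha$ critical value for fair coin flips. It has level $\alpha$ on $\mathcal B$ for every $n$, and its power converges to $\Phi(\sigma-z_\alpha)$.*

Thus the reordered signs retain all the local power available in the full sample, and insisting on finite-sample validity costs none of it.

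**Remark 4.4.** The weights in (c) depend on the alternative, although validity does not depend on choosing them well. The envelope is one-sided and is relative to $\mathcal B$. We do not claim optimality relative to smaller null classes, such as the log-concave densities.

## 5 Illustration

Let $f_0$ be the $N(\mu,1)$ density, as in Design 1 of BC. By Theorem 4.2, our test at nominal level 10% rejects with probability at most 10% for every $\mu$, $n$ and $q$. This includes the cases quoted in the introduction.

For power, take $f_n(z)\propto f_0(z)(1+\theta I\{z<0\})$ with $\theta=\Delta n^{-1/3}$. Then $h_n=h_0$ on the right and $h_n^*=h_0^*$ on the left. On the left,
$$h_n=h_0\cdot\frac{1-F_0}{1-F_0-\theta(1-F_0(0))/(1+\theta)},$$
which is a product of positive increasing functions. On the right, $h_n^*=f_0/(F_0+\theta F_0(0))$. This is decreasing for small $\theta$, because $f_0'F_0<f_0^2$ everywhere and $f_0'\le0$ beyond $\mu$. So Assumption 4.2 holds with $N=n^{2/3}$ and $\omega(v)=\gamma v$, where
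$$\gamma=\frac{f_0'(0)}{f_0(0)^2}+\frac1{1-F_0(0)}>0 .$$

The envelope has $\sigma^2=n\theta^3/(12\gamma)$. The optimal weights are triangular, as in boundary estimation (Cheng et al., 1997). Up to rounding and scale, the statistic is $\sum_{j\le q}(q+1-j)\overline A_j$ with $q\approx n\theta/\gamma$, so its critical values are those of the Wilcoxon signed-rank test. By Theorem 4.5(a), the best unweighted test uses $q\approx2n\theta/(3\gamma)$ and achieves $\frac89\sigma^2$ in place of $\sigma^2$.

For $\mu=0$ and $n=5{,}000$, the weighted test reaches 80% power at one-sided level 5% when $\theta\approx0.31$. The original test with its rule-of-thumb value $q=147$ needs $\theta\approx0.41$. Both figures evaluate limiting formulas and are not simulation results.

## 6 Concluding remarks

Ordering by total time on test turns the binomial approximation behind the sign test into a finite-sample inequality under monotone hazard rates. The choice of $q$ then affects only power. If the shape restriction fails, the test retains the size guarantees of the original one. Whether some other ordering yields a sharp binomial bound for heavier-tailed classes, without a known transformation, remains open.

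## Appendix A: Proof of the main results

We use the representation of Lemma B.3 throughout. We also use a standard fact about independent Poisson processes with rates $\lambda_+$ and $\lambda_-$. When they are merged, the indicators that successive points come from the first process are i.i.d. Bernoulli with parameter $\lambda_+/(\lambda_++\lambda_-)$.

### A.1 Proof of Theorem 4.1

Let $\lambda_\pm=h(0\pm)=f^\pm/p$ and $G_l^\pm=\sum_{i\le l}E_i^\pm/\lambda_\pm$. Lemma B.3 and Assumption 4.1(i) give $X_l^+\le E_l^+/\lambda_+$ and $X_l^-\ge E_l^-/\lambda_-$. By our conventions, these inequalities also hold after either side runs out. Hence
$$T_l^+\le G_l^+,\qquad T_l^-\ge G_l^-\qquad\text{for all } l. \tag{A.1}$$

The sequences $G^+$ and $G^-$ are independent Poisson processes. Let $\beta_j$ indicate that the $j$th point of the merged process belongs to $G^+$. The $\beta_j$ are i.i.d. Bernoulli$(\pi)$. If $\sum_{j\le q}\beta_j\ge s\ge1$, then $G_s^+\le G_{q-s+1}^-$, so $\overline S_q\ge s$ by (A.1) and (2).

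Assumption 4.1(ii) is Assumption 4.1(i) for $-Z$, which gives the second claim. ∎

### A.2 Proof of Theorem 4.2

Part (c) is immediate from Theorem 4.1. Let $\Psi_{q,\pi}$ be the ${\rm Bi}(q,\pi)$ distribution function, and let $B$ have that law. Theorem 4.1 gives
$$P\{\Psi_{q,\pi}(\overline S_q)\le\alpha/2\}\le P\{\Psi_{q,\pi}(B)\le\alpha/2\}\le\alpha/2 .$$
Likewise, $P\{\Psi_{q,1-\pi}(q-\underline S_q)\le\alpha/2\}\le\alpha/2$. The interval in (b) covers $\pi$ outside these two events. Taking $\pi=\frac12$ gives (a). ∎

### A.3 Proof of Theorem 4.3

*(a)* Theorem 4.1 gives $P\{\overline S_q\le b\}\le\Psi_q(b)$. For the other direction, put $\epsilon=\min(p,1-p)/2$. Outside an event of exponentially small probability, $\min(m,n-m)\ge\epsilon n$. Since $h\equiv1$, Lemma B.3 then gives $T_l^+=G_l^+$ and $T_l^-\le(1+1/(\epsilon n))^2G_l^-$ for $l\le\epsilon n$.

By (2), $\overline S_q$ is then at most a ${\rm Bi}(q,\pi_n)$ variable with $\pi_n=\frac12+O(1/n)$. By Pinsker's inequality, that law is within $O(\sqrt q/n)$ of ${\rm Bi}(q,\frac12)$ in total variation.

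*(b)* The variables $U_i=e^{-(Z_i+t)}$ are uniform, and unit $i$ is treated when $U_i\le p$. If $u$ is the smallest $U_i$ above $p$, then $D_1^-=\log(u/p)$. We have $\overline S_1=0$ if and only if $1\le m\le n-1$ and $(m+c)D_1^-<E_1^+$. Therefore
$$\begin{aligned}P\{\overline S_1=0\}&=\sum_{m=1}^{n-1}\int_p^1n\binom{n-1}{m}p^m(1-u)^{n-1-m}\Big(\frac pu\Big)^{m+c}du\\&=\int_p^1n\Big(1-u+\frac{p^2}u\Big)^{n-1}\Big(\frac pu\Big)^cdu+O((1-p)^n).\end{aligned}$$
Substitute $v=u-p^2/u$ and write $y=p/u$. The last integral becomes
$$\int_0^{1-p^2}n(1-v)^{n-1}\frac{y^c}{1+y^2}\,dv .$$
Since $y=1-v/(2p)+O(v^2)$, we have $y^c/(1+y^2)=\frac12+(1-c)v/(4p)+O(v^2)$. Integrating gives the claim.

*(c)* Sufficiency is Theorem 4.2(a). For necessity, by reflection it is enough to treat the case where $h$ fails to be nondecreasing.

Let $\psi$ be an antiderivative of $1-F$ on $J$, and put $Q=F\circ\psi^{-1}$. Then $Q'=h\circ\psi^{-1}$, so $Q$ is not convex and somewhere exceeds one of its chords. Let $v$ be the largest maximizer of that excess between the endpoints of the chord. For small $\ell>0$,
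$$p_+\equiv Q(v+\ell)-Q(v)\ <\ Q(v)-Q(v-\ell)\equiv p_- .$$

Place the cut-off at $\psi^{-1}(v)$. By the Glivenko–Cantelli theorem, $g(z)/n\to|\psi(z)-v|$ locally uniformly, almost surely. So the numbers of treated and untreated observations with $g\le n\ell$ are $np_\pm+o(n)$, and a positive fraction of the treated have larger $g$. For $q=\lfloor n(p_++p_-)\rfloor$, it follows that $\overline S_q/q\to p_+/(p_++p_-)<\frac12$. Hence $\hat p_q\to0$ almost surely, and the test does not have level $\alpha$. ∎

### A.4 Proof of Theorem 4.4

Let $\rho$ be the $(q+1)$th smallest $|Z_i|$. Then $\rho\to0$ in probability. We work on the event $m\ge np/2>q$, whose probability tends to one. On $(-\rho,\rho)$, the integrand in (1) lies between $m-q$ and $m+q+1$. Put
$$\kappa=1-\frac{2(2q+1)}{np}\ \le\ \frac{m-q}{m+q+1}.$$

An untreated observation with $|Z_i|<\kappa\rho$ has $g(Z_i)<(m-q)\rho$. It therefore precedes every observation outside $(-\rho,\rho)$, at least one of which is treated. So it contributes a zero among $\overline A_1,\dots,\overline A_q$. Together with (3), this gives
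$$0\le\overline S_q-S_q\le\#\{i:\kappa\rho\le|Z_i|<\rho\}.$$

Given $\rho$, the $q$ smallest $|Z_i|$ are distributed as an ordered sample from the law of $|Z|$ truncated to $(0,\rho)$. For small $\rho$, the density of this law is at most $2/\rho$ by Assumption 2.1. The conditional mean of the last count is then at most $2q(1-\kappa)=O(q^2/n)$. Markov's inequality and reflection finish the proof. ∎

### A.5 Proof of Theorem 4.5

Write $\lambda_n=h_n(0+)$ and $H_n=-\log(1-F_n)$. Note that $\lambda_n\eta_n=N/(np_n)$.

*(a)* Fix $M<\infty$. All remainders below are uniform in $l\le MN$. Since $m/(np_n)\to1$ in probability and $N/n\to0$, Lemmas B.2 and B.3 and the law of large numbers give
$$|H_n(\pm D_l^\pm)-H_n(0)|=\frac{l+o_P(N)}{np_n}.$$
By (4), $H_n(v\eta_n)-H_n(0)=(v+o(1))N/(np_n)$ uniformly on bounded sets. Hence $D_l^\pm/\eta_n=l/N+o_P(1)$.

Combining this with (4), Lemma B.3 and $1/m=o_P(N^{-1/2})$ yields
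$$\lambda_nX_l^+=E_l^+\Big(1-\frac{\omega(l/N)+o_P(1)}{\sqrt N}\Big),\qquad \lambda_nX_l^-=E_l^-\Big(1-\frac{\Delta-\omega(l/N)+o_P(1)}{\sqrt N}\Big).$$
Let $Y_n^\pm(v)=(\lambda_nT^\pm_{\lfloor vN\rfloor}-\lfloor vN\rfloor)/\sqrt N$. By Donsker's theorem, jointly,
$$Y_n^+(v)\Rightarrow W^+(v)-\int_0^v\omega,\qquad Y_n^-(v)\Rightarrow W^-(v)-\Delta v+\int_0^v\omega,$$
where $W^+$ and $W^-$ are independent Brownian motions.

For $q\le MN-1$, put $j=\overline S_q$. Then $T_j^+\le T_{q-j+1}^-$ and $T_{q-j}^-\le T_{j+1}^+$. So $\lambda_n|T_j^+-T_{q-j}^-|$ is at most the largest $\lambda_nX_l^\pm$, which is $O_P(\log N)$. Uniformly in $q$, this gives
$$\frac{q-2j}{\sqrt N}=Y_n^+\Big(\frac jN\Big)-Y_n^-\Big(\frac{q-j}N\Big)+o_P(1).$$
The right side is $O_P(1)$, so both arguments equal $q/(2N)+o_P(1)$. The limit processes are continuous, and hence
$$V_n(s)\Rightarrow W^+(s/2)-W^-(s/2)+\frac{\Delta s}2-2\int_0^{s/2}\omega .$$
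This is the stated limit.

*(b)* We construct a nearby member of $\mathcal B$. For $\ell\in[h_n(0+),h_n(0-)]$, let $\tilde h$ equal $\min(h_n,\ell)$ to the left of zero and $\max(h_n,\ell)$ to the right, with $\tilde h(0)=\ell$. This function is continuous and nondecreasing. It equals $\ell$ on an interval $I$ around zero and equals $h_n$ elsewhere. Choose $M$ with $\omega(M)>\Delta$. By (4) and monotonicity, $I\subset[-M\eta_n,M\eta_n]$ for large $n$.

The integral $\int(\tilde h-h_n)$ is continuous in $\ell$. It is nonpositive at the lower end of the range of $\ell$ and nonnegative at the upper end. Choose $\ell$ to make it zero. By (4), any limit point $y\in[0,\Delta]$ of $\sqrt N\log(\ell/\lambda_n)$ satisfies
$$\int_0^\infty(y-\omega)_+=\int_0^\infty(\Delta-y-\omega)_+ ,$$
so $y=\Delta/2$.

Let $\tilde F_n$ have hazard rate $\tilde h$. It agrees with $F_n$ outside $I$. Its density $\tilde f_n$ is continuous on $J_n$ and decreasing on $I$. Its reversed hazard rate is therefore continuous, decreasing on $I$, and equal to $h_n^*$ elsewhere. Thus $\tilde F_n\in\mathcal B$.

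The two cumulative hazards differ by $O(\sqrt N/n)=o(N^{-1/2})$. Hence $u_n=f_n/\tilde f_n-1$, which vanishes outside $I$, satisfies
$$\sqrt N\,u_n(v\eta_n)\to-\operatorname{sgn}(v)\big(\Delta/2-\omega(|v|)\big)_+$$
uniformly in $v\ne0$. Moreover, $\int u_n\,d\tilde F_n=0$ and
$$n\int u_n^2\,d\tilde F_n\to2\int_0^\infty(\Delta/2-\omega)_+^2=\sigma^2 .$$

A Taylor expansion and the Lindeberg theorem show that the log-likelihood ratio $\sum_i\log(1+u_n(Z_i))$ converges to $N(-\sigma^2/2,\sigma^2)$ under $\tilde F_n$. By Le Cam's third lemma, it converges to $N(\sigma^2/2,\sigma^2)$ under $F_n$. The Neyman–Pearson lemma gives the bound.

*(c)* The weights are nonnegative and nonincreasing, so validity follows from Theorem 4.2(c). Let $\nu$ be the Stieltjes measure of $-d_+$ on $[0,\infty)$. It is finite and has compact support. Summation by parts and (a) give
$$\frac1{\sqrt N}\sum_jd_+(j/N)(1-2\overline A_j)=\int V_n\,d\nu\ \Rightarrow\ \int d_+\,dW+\sigma^2\sim N(\sigma^2,\sigma^2).$$
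For fair coin flips the same statistic converges to $N(0,\sigma^2)$, so its critical value converges to $\sigma z_\alpha$. The limiting power is $\Phi(\sigma-z_\alpha)$. ∎

## Appendix B: Auxiliary results

Fix $1\le k\le n$, and write $m=n-k$ and $w_l=m+l$. For $x\in(0,\infty)^k$, let
$$L(x)=\sum_{l\le k}\frac{x_l}{w_l},\qquad L'(x)=\sum_{l\le k}\frac{x_l}{w_l-1},$$
with $L'=\infty$ if $m=0$. For $0=r_0<r_1<\dots<r_k$ and $a\ge0$, define the vector $\Theta(r,a)$ by
$$\Theta(r,a)_l=\int_{r_{l-1}}^{r_l}\big(w_l-I\{s>a\}\big)\,ds .$$
Summation by parts gives, for $a\le r_k$,
$$\sum_{l\le k}\Theta(r,a)_l=(n-1)r_k-\sum_{l<k}r_l+a . \tag{B.1}$$

**Lemma B.1.** *Let $\tau>0$. Up to null sets, each of the following maps is a bijection whose absolute Jacobian is a constant that does not depend on $\tau$.*

*(a) For $m\ge1$, the map $r\mapsto\Theta(r,0)$ from $\{r_k<\tau\}$ onto $\{L'<\tau\}$.*

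*(b) The map $(r_1,\dots,r_{k-1},a)\mapsto\Theta(r,a)$, with $r_k=\tau$ and $0<a<\tau$, onto $\{L<\tau<L'\}$.*

*Proof.* Write $\delta_l=r_l-r_{l-1}$ and $x=\Theta(r,a)$. In (a) we have $x_l=(w_l-1)\delta_l$ and $L'(x)=r_k$, which proves the claim.

For (b), consider the piece $r_{j-1}<a<r_j$ and put $a'=a-r_{j-1}$. Use the coordinates $((\delta_l)_{l\ne j},a')$, with $\delta_j=\tau-\sum_{l\ne j}\delta_l$. This change of coordinates has unit absolute Jacobian. On this piece,
$$x_l=w_l\delta_l\ \ (l<j),\qquad x_j=(w_j-1)\delta_j+a',\qquad x_l=w_{l-1}\delta_l\ \ (l>j).$$
The map is affine with absolute determinant $w_1\cdots w_{k-1}$, whatever the value of $j$.

Define
$$M_j(x)=\sum_{l\le j}\frac{x_l}{w_l}+\sum_{l>j}\frac{x_l}{w_l-1}.$$
For $x\in(0,\infty)^k$, the constraint $0<a'<\delta_j$ is equivalent to $M_j(x)<\tau<M_{j-1}(x)$. Since $L'=M_0>M_1>\dots>M_k=L$, the images of the $k$ pieces partition $\{L<\tau<L'\}$ up to a null set. ∎

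**Lemma B.2.** *Fix $n\ge1$ and $t>0$. In a sample of $n$ standard exponentials, let $K$ be the number of points below $t$. Let $R_1<\dots<R_K$ be their distances from $t$, and set $R_0=0$ and $m=n-K$. Then $(K,R_1,\dots,R_K)$ can be realized as a function of i.i.d. standard exponentials $E_1,\dots,E_n$ so that, almost surely,*
$$E_l\ \le\ (m+l)(R_l-R_{l-1})\ \le\ (1+1/m)^2E_l\qquad\text{for all }l\le K .$$
*The upper bound is read as $\infty$ when $m=0$.*

*Proof.* **Step 1: the target law.** On $\{K=k\}$ with $k\ge1$, the distances must have sub-probability density
$$\frac{n!}{m!}\exp\Big(\sum_{l\le k}R_l-nt\Big)\qquad\text{on } 0<R_1<\dots<R_k<t.$$
Put
$$y_l=w_l\,(e^{R_l}-e^{R_{l-1}}). \tag{B.2}$$
This change of variables has Jacobian $(n!/m!)\exp(\sum_lR_l)$. So the requirement is that $y$ have constant density $e^{-nt}$ on $\{L(y)<e^t-1\}$. We also need $P\{K=0\}=e^{-nt}$.

**Step 2: the choice of $K$.** Let $\Lambda_k=\sum_{l\le k}E_l/(n-k+l)$, with $\Lambda_0=0$. For $x=(E_1,\dots,E_k)$ we have $\Lambda_k=L(x)$ and, if $k<n$,
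$$\Lambda_{k+1}=L'(x)+E_{k+1}/n .$$
Thus $\Lambda_k$ increases with $k$. Define $K=\max\{k\le n:\Lambda_k<t\}$. Then $P\{K=0\}=e^{-nt}$. On $\{K=k\}$ with $1\le k\le n$, the vector $x$ has sub-probability density
$$\exp\Big(-\sum_{l\le k}x_l-n\,(t-L'(x))_+\Big)\,I\{L(x)<t\}. \tag{B.3}$$

**Step 3: the map from $x$ to $y$.** We split the support of (B.3) into two regions.

Suppose first that $L'(x)<t$. Write $x=\Theta(r,0)$ by Lemma B.1(a), and set $a=b=0$, $u_l=e^{r_l}-1$ and $y=\Theta(u,0)$. By (B.1), the density (B.3) equals $e^{-nt}\exp(\sum_{l\le k}r_l)$. The two constant Jacobians from Lemma B.1(a) cancel, so $x\mapsto y$ has Jacobian $\exp(\sum_{l\le k}r_l)$. Hence $y$ has density $e^{-nt}$ on $\{L'<e^t-1\}$.

Suppose next that $L(x)<t<L'(x)$. Write $x=\Theta(r,a)$ with $r_k=t$ by Lemma B.1(b), and set
$$u_l=e^{r_l}-1,\qquad b=e^t-e^{t-a},\qquad y=\Theta(u,b).$$
The map $a\mapsto b$ is a bijection from $(0,t)$ onto $(0,e^t-1)$. By (B.1), the density (B.3) equals
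$$e^{-nt}\cdot\exp\Big(\sum_{l<k}r_l\Big)\,e^{t-a}.$$
The constants from Lemma B.1(b) again cancel, so the factor multiplying $e^{-nt}$ is exactly the Jacobian of $x\mapsto y$. Hence $y$ has density $e^{-nt}$ on $\{L<e^t-1<L'\}$.

Together the two regions give the law required in Step 1. We define $R$ from $y$ by (B.2).

**Step 4: the inequalities.** Put $\tilde a=\log(1+b)$. In both regions $b=e^{t-a}(e^a-1)\ge e^a-1$, so $\tilde a\ge a$. For $s\in(r_{l-1},r_l]$, let $\kappa(s)=1-I\{s>\tilde a\}/w_l$, and define
$$\varrho(s)=\log\Big(1+\int_0^s\kappa(v)e^v\,dv\Big).$$
Changing variables in the definition of $\Theta(u,b)$ gives $y_l=w_l\int_{r_{l-1}}^{r_l}\kappa(v)e^v\,dv$. Therefore $R_l=\varrho(r_l)$.

Since $\kappa\le1$, we have $\varrho(s)\le s$, and so $\varrho'(s)=\kappa(s)e^{s-\varrho(s)}\ge\kappa(s)$ almost everywhere. Using $\tilde a\ge a$,
$$w_l(R_l-R_{l-1})\ge\int_{r_{l-1}}^{r_l}\big(w_l-I\{s>\tilde a\}\big)\,ds\ge\Theta(r,a)_l=E_l .$$

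For the upper bound, let $m\ge1$. Then $\kappa\ge m/(m+1)$, so $e^{\varrho(s)}\ge e^sm/(m+1)$ and $\varrho'\le1+1/m$. Also $E_l\ge(w_l-1)(r_l-r_{l-1})$. Hence
$$w_l(R_l-R_{l-1})\le\Big(1+\frac1m\Big)\frac{w_l}{w_l-1}E_l\le\Big(1+\frac1m\Big)^2E_l .\qquad∎$$

**Lemma B.3.** *The sample can be constructed from two independent sequences $(E_l^+)$ and $(E_l^-)$ of i.i.d. standard exponentials so that*
$$h_l^+X_l^+=E_l^+\quad(l\le m),\qquad E_l^-\le h_l^-X_l^-\le(1+1/m)^2E_l^-\quad(l\le n-m),$$
*where $h_l^\pm$ is the average of $h$ between $\pm D_{l-1}^\pm$ and $\pm D_l^\pm$.*

*Proof.* Let $H=-\log(1-F)$ and $t=H(0)$. Generate the points of an exponential sample that fall below $t$ from $(E_l^-)$, as in Lemma B.2. Given these points, the other $m$ points must exceed $t$ by independent standard exponentials. By the Sukhatme–Rényi representation, we may take them to be
$$t+\sum_{i\le l}\frac{E_i^+}{m-i+1},\qquad l\le m.$$
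Applying the generalized inverse of $H$ to all $n$ points yields the order statistics of a sample from $F$. The increment of $H$ across each gap equals $h_l^\pm(D_l^\pm-D_{l-1}^\pm)$, and the claim follows. ∎
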